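\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Channel Acquisition as Matching: The Approximate Capacity Region of the TDD MU-MIMO Downlink with User-Specific Rayleigh Fading Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In time-division duplex (TDD) multiuser multiple-input-multiple-output (MU-MIMO) systems, channel knowledge is paid for with uplink slots, and it expires at a different speed for each user. In this paper, we determine the downlink capacity region, over all interactive half-duplex protocols, to within $2\log(PT)+\log(1+\log N)+14$ nats per user, for every number $M$ of base station antennas. The $N$ single-antenna users have independent, spatially white, unit-variance Rayleigh channels. Each user has its own known stationary or cyclostationary temporal covariance, with eigenvalues at most $T$, and $P\ge1$ bounds the total transmit power in every slot. The region is described by weighted matchings between users and past uplink slots. It is attained within the gap by shared pilots and modulo precoding, without feedback. We then let $M$ grow at fixed $P$. For block fading with known block lengths and offsets, we find the exact region of coefficients of $\log M$. It can exceed the best slot-by-slot scheduling of dedicated pilots by a factor of order $\log T$, and by no more. The largest sum coefficient is $(1-1/\sqrt2)T+O(1)$, against about $T/4$ for equal aligned blocks. For Clarke--Jakes and flat Doppler spectra, with Doppler frequencies in a fixed compact subinterval of $(0,1/2)$, the sum capacity per user is $\log^+(M/N^2)$ and $\log^+(M/N^3)$, respectively, up to $O(\log\log M)$.
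\end{abstract}

\section{Introduction}
A base station (BS) with many antennas can serve many users at once, provided that it knows their channels. In a TDD system it learns them by listening to the uplink, and it cannot transmit while it listens. The usual accounting charges one pilot slot per user in each coherence block of $T$ slots. Then $K$ users receive $K(1-K/T)\le T/4$ streams in total \cite{Marzetta10,BLD}.

Real users do not share a coherence time. Jiang, Zhou and Niu \cite{JZN} made this the center of the problem of \emph{dynamic channel acquisition}: given the queues and the distinct coherence times, whose channels should the BS acquire, and when? Their scheduling rule is throughput-optimal among frame-based schemes, in which each scheduled user has its own pilot and the shortest coherence time ends the frame. They note that slot-by-slot control can do better, but that it couples the decisions over time. Even slot-by-slot control is a restriction. Users may share pilots, adapt them to what they have heard, or send feedback, and the BS may use observations of any age. The underlying question is what the channel itself permits.

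Earlier work has approached this question from three sides. The first is information-theoretic. For a common block length, the noncoherent point-to-point channel has at most $T/4$ degrees of freedom \cite{ZT}. The corresponding large-array scaling, and its improvement under strong spatial correlation, are studied in \cite{Nam}. For unequal block lengths, Fadel and Nosratinia \cite{FN} give inner and outer bounds at high signal-to-noise ratio (SNR) for one-way channels, where the transmitter learns nothing. The second side is the analysis of particular schemes. Rates with aged estimates are computed in \cite{TH,Kong}, and users of different mobility are trained at different frequencies in \cite{Hajri,Abboud,Deng}. The third side is the separation of users that share pilots, by precoding across contaminated beams \cite{AM}, by spatial covariances \cite{BHS}, or by Doppler spectra \cite{Luo}. Our use of shared pilots is a temporal counterpart of the effect in \cite{BHS}. As far as we know, no published converse covers interactive TDD protocols with user-specific fading dynamics.

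We characterize the capacity region of this system approximately, for spatially white Rayleigh fading with known statistics and a total power limit $P\ge1$ in each slot. Our results are the following.
\begin{itemize}
\item For stationary or cyclostationary temporal covariances with eigenvalues at most $T$, we find the region within a gap that does not depend on the number $M$ of antennas. The gap grows logarithmically in $P$ and $T$, and doubly logarithmically in the number $N$ of users (Theorem~\ref{thm_main}). If all users simply transmit equal-power pilots in every uplink slot, at most a further $\log N$ nats per user are lost.
\item For block fading, we find the exact region of coefficients of $\log M$ as $M\to\infty$ at fixed $P$ (Theorem~\ref{thm_block}). One pilot slot can serve a fast user first and slower users later, so pilot overheads do not add. The largest resulting gain over dedicated pilots is of order $\log T$.
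\item In the same regime, the largest sum coefficient with blocks of length at most $T$ is $(1-1/\sqrt2)T+O(1)$ (Corollary~\ref{cor_ceiling}). The extremal step uses a graph-theoretic lemma from \cite{ADR}.
\item For three standard models of continuous fading, we find how the sum capacity scales at fixed $P$ and fixed fading parameters (Theorem~\ref{thm_aging}). With $N=M^\beta$ users, the sum capacity per user has a positive coefficient of $\log M$ exactly when $\beta<1/2$ for the Clarke--Jakes spectrum, and when $\beta<1/3$ for a flat spectrum.
\end{itemize}

Section~\ref{sec_model} sets up the model, and Section~\ref{sec_mot} explains the main effect with an example. Section~\ref{sec_main} characterizes the capacity region. Sections~\ref{sec_block} and~\ref{sec_aging} treat block fading and continuous fading. Section~\ref{sec_num} evaluates some of the formulas, and Section~\ref{sec_conc} concludes. Logarithms are natural. We write $[k]=\{1,\dots,k\}$, $a^+=\max(a,0)$, $\log^+a=(\log a)^+$ and $R(\cS)=\sum_{n\in\cS}R_n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

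\section{System Model and Preliminaries}
\label{sec_model}
A BS with $M$ antennas serves $N$ single-antenna users. Each slot $t$ is an uplink slot or a downlink slot. In the two cases, the BS or user $n$ receives, respectively,
\begin{align}
\bm y(t)&=\sum_{n}u_n(t)\bm h_n(t)+\bm e(t),\\
z_n(t)&=\bm h_n(t)^{\mathsf T}\bm x(t)+v_n(t).
\end{align}
All noise entries are independent $\mathcal{CN}(0,1)$. In every slot,
\begin{equation}
\|\bm x(t)\|^2\le P,\qquad \sum_n|u_n(t)|^2\le P,
\end{equation}
where $P\ge1$.\footnote{If instead each user has its own peak limit $P$, our converse applies with $NP$ in place of $P$. This adds $2\log N$ to the gap.} The channels are zero-mean proper Gaussian processes, independent across users and of the noise, with
\begin{equation}
\E[\bm h_n(t)\bm h_n(s)^\dag]=r_n(t,s)\bm I_M,\qquad r_n(t,t)=1.
\end{equation}
The kernels $r_n$ are known to everyone, and the realizations are given to no one. We assume (A1) throughout, and (A2) unless stated otherwise.
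\begin{itemize}
\item[(A1)] There is a period $\Pi$ with $r_n(t+\Pi,s+\Pi)=r_n(t,s)$ for all $n,t,s$.
\item[(A2)] For every $n$ and every finite set $\mathcal T$ of slots, the eigenvalues of $[r_n(s,s')]_{s,s'\in\mathcal T}$ are at most $T$.
\end{itemize}
The number $T\ge1$ plays the role of the longest coherence time. For the block fading model of \cite{JZN}, it is the largest block length. For stationary fading, it is the largest peak of the Doppler spectra.

The eigenvalue bound on a set $\mathcal T$ implies that, for every $t$,
\begin{equation}
\label{l2}
\sum_{s\in\mathcal T}|r_n(t,s)|^2\le T.
\end{equation}
To see this, call the sum $\sigma$ and look at one antenna. The variable $\sum_{s\in\mathcal T}r_n(t,s)h_n(s)$ has variance at most $T\sigma$, and its covariance with $h_n(t)$ is $\sigma$. Hence $\sigma^2\le T\sigma$.

\begin{defn}
(\emph{Protocol}) In a protocol of length $L$ and rates $\bm R$, the BS holds independent uniform messages with $\lceil e^{LR_n}\rceil$ values. All nodes share a random seed, independent of the messages, channels and noise. In each slot the BS chooses the direction, and in a downlink slot also $\bm x(t)$, as a function of the messages, the seed and its past observations. The direction is revealed to the users at no cost. User $n$ computes $u_n(t)$, and finally its message estimate, from the seed, the directions so far and its own past observations.
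\end{defn}

\begin{defn}
(\emph{Capacity Region}) The capacity region $\cC$ is the closure of the set of $\bm R\ge0$ for which there are protocols of lengths $L=\Pi,2\Pi,\dots$ whose error probability tends to zero.
\end{defn}

The set $\cC$ is convex by time sharing, and it is closed under lowering of rates.

\section{Motivations}
\label{sec_mot}
Take a fast user and a slow user under block fading. Let both send the symbol $1$ in the first slot of every block of the fast user. Two consecutive observations within one block of the slow user are
\begin{equation}
\bm y'=\bm h_{\rm fast}^{\rm old}+\bm h_{\rm slow}+\bm e',\qquad
\bm y=\bm h_{\rm fast}+\bm h_{\rm slow}+\bm e.
\end{equation}
Independent Gaussian vectors have inner products of order $\sqrt M$, while their squared norms are of order $M$. So a unit beam matched to $\bm y'$ reaches the slow user with amplitude of order $\sqrt M$, and the fast user with amplitude of order $1$. A beam matched to $\bm y-\bm y'$ does the opposite. The older pilot has already served the fast user for a whole block. Once that block ends, its contamination is harmless, and the same pilot serves the slow user.

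Consider the example of \cite[Section III]{JZN}, with $39$ users of block length $50$ and one user of block length $5$, and let the blocks be aligned. The fast user can be served in at most $4/5$ of the slots. With dedicated pilots, this leaves no pilot for anyone else. With shared pilots, $j-1$ expired pilots are available during the $j$-th short block. Theorem~\ref{thm_block} will confirm that the slow users can then receive
\begin{equation}
\frac4{50}\sum_{j=1}^{10}(j-1)=3.6
\end{equation}
streams in total, while the fast user keeps its full $4/5$.

Thus a pilot need not be assigned to a user when it is sent. The assignment can be made afresh in every downlink slot, as a matching between users and past uplink slots. The next section shows that, up to the stated gap, no protocol can do more.

\section{The Capacity Region with Dynamic Channel Acquisition}
\label{sec_main}
\subsection{The Matching Function}
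For a nonnegative matrix $\bm W=[w_{ns}]$, let
\begin{equation}
Z(\bm W)=\sum_{\mu}\prod_{(n,s)\in\mu}w_{ns}.
\end{equation}
The sum runs over all matchings $\mu$ between rows and columns, and the empty matching contributes $1$. Increasing an entry or adding a column cannot decrease $Z$. If $\bm W$ has $k$ rows and $\lambda\ge1$, then
\begin{gather}
Z(\lambda\bm W)\le\lambda^kZ(\bm W),\label{scale}\\
Z(\bm W)\le\min\Big\{\prod_n\Big(1+\sum_sw_{ns}\Big),\ \prod_s\Big(1+\sum_nw_{ns}\Big)\Big\}.\label{prod}
\end{gather}

\begin{defn}
(\emph{Frame}) A frame $\phi$ consists of a length $L$ divisible by $\Pi$, a partition of $[L]$ into uplink slots $\cU$ and downlink slots $\cD$, and pilot shares $q_n(s)\ge0$ with $\sum_nq_n(s)\le1$ for each $s\in\cU$. For nonempty $\cS\subseteq[N]$, its matching function is
\begin{equation}
F_\phi(\cS)=\frac1L\sum_{t\in\cD}\log Z(\bm W_{t,\cS}),
\end{equation}
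where
\begin{equation}
\bm W_{t,\cS}=\Big[\frac M{|\cS|}\,q_n(s)\,|r_n(t,s)|^2\Big]_{n\in\cS,\ s\in\cU,\ s<t}.
\end{equation}
\end{defn}

A frame may be much longer than every coherence time. By (A1) and the monotonicity of $Z$, the matching function of a concatenation of frames is at least the length-weighted average of their matching functions. In particular, repeating a frame cannot decrease it.

\subsection{Inner and Outer Bounds}
Define
\begin{equation}
\Delta_1=\log(P^2T)+7,\qquad \Delta_2=\log\big(T(1+\log N)\big)+7.
\end{equation}

\begin{theorem}
\label{thm_main}
(\emph{Approximate Capacity Region}) Assume (A1) and (A2). For all $M$, $N$ and $P\ge1$:
\begin{itemize}
\item[(a)] For every $\bm R\in\cC$ there is a frame $\phi$ such that
\begin{equation}
\label{outer}
R(\cS)\le F_\phi(\cS)+|\cS|\Delta_1\quad\text{for all }\cS\ne\emptyset.
\end{equation}
\item[(b)] If $\bm R\ge0$ satisfies \eqref{outer} for some frame, then the vector with entries $(R_n-\Delta_1-\Delta_2)^+$ lies in $\cC$.
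\end{itemize}
\end{theorem}

The theorem follows from two propositions. Their hypotheses are weaker than (A2), which lets us treat the unbounded Clarke--Jakes spectrum later.

\begin{proposition}
\label{prop_conv}
(\emph{Converse}) In place of (A2), suppose that each $r_n$ is a sum $r_n'+r_n''$ of two covariance kernels. Suppose that $r_n'$ satisfies (A1) and that, for some $T\ge1$ and all $t$,
\begin{equation}
\sum_s|r_n'(t,s)|^2\le T,\qquad r_n''(t,t)\le1/M.
\end{equation}
Then Theorem~\ref{thm_main}(a) holds, with $F_\phi$ computed from the kernels $r_n'$.
\end{proposition}
\begin{IEEEproof}
Under any protocol, the conditional mean of the channel matrix splits into parts that can be bounded separately. The part learned from the uplink is controlled by a matrix that the users know jointly. The part learned from the downlink has energy bounded independently of $M$. See Appendix~\ref{app_conv}.
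\end{IEEEproof}

\begin{proposition}
\label{prop_ach}
(\emph{Achievability}) Fix a frame $\phi$ and $T\ge1$. In place of (A2), suppose that $r_n(t,s)\to0$ as $|t-s|\to\infty$, and that the eigenvalue bound holds for each user $n$ on the set $\{s\in\cU:q_n(s)>0\}$. Then, for every labeling of the users, there is $\bm R^*\in\cC$ with
\begin{equation}
\label{prefix}
R^*([k])\ge F_\phi([k])-k\Delta_2,\qquad k=1,\dots,N.
\end{equation}
\end{proposition}
\begin{IEEEproof}
The users send fixed pilots with powers $q_n(s)$ and randomly drawn phases. The BS uses successive modulo precoding in the given order. See Appendix~\ref{app_ach}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_main}]
By \eqref{l2} and (A1), both propositions apply, the first with $r_n''=0$. This gives (a).

For (b), let $\Delta=\Delta_1+\Delta_2$ and $\tilde R_n=(R_n-\Delta)^+$. Since $\cC$ is closed, convex and closed under lowering of rates, it suffices to show that $\bm Q^{\mathsf T}\tilde{\bm R}\le\max_{\bm R'\in\cC}\bm Q^{\mathsf T}\bm R'$ for all $\bm Q\ge0$. We may set $Q_n=0$ wherever $\tilde R_n=0$, because this keeps the left side and cannot increase the right side. Label the users so that $Q_1\ge\dots\ge Q_N$, and put $Q_{N+1}=0$. Summation by parts, \eqref{outer} and \eqref{prefix} give
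\begin{align}
\bm Q^{\mathsf T}\tilde{\bm R}&=\sum_k(Q_k-Q_{k+1})\big(R([k])-k\Delta\big)\nonumber\\
&\le\sum_k(Q_k-Q_{k+1})R^*([k])=\bm Q^{\mathsf T}\bm R^*.\label{abel}
\end{align}
\end{IEEEproof}

\subsection{Queue-Weighted Scheduling}
The scheduler of \cite{JZN} maximizes a queue-weighted sum of rates over user subsets. We can now evaluate the corresponding maximum over all protocols.

\begin{corollary}
\label{cor_queue}
(\emph{Queue-Weighted Capacity}) Assume (A1) and (A2). Let $Q_1\ge\dots\ge Q_N\ge Q_{N+1}=0$ with $\sum_nQ_n=1$, and put
\begin{equation}
\Psi(\bm Q)=\sup_\phi\sum_k(Q_k-Q_{k+1})F_\phi([k]).
\end{equation}
Then
\begin{equation}
\Psi(\bm Q)-\Delta_2\le\max_{\bm R\in\cC}\bm Q^{\mathsf T}\bm R\le\Psi(\bm Q)+\Delta_1.
\end{equation}
Restricting the supremum to frames with $q_n(s)\equiv1/N$ lowers $\Psi$ by at most $\log N$.
\end{corollary}
\begin{IEEEproof}
Sum \eqref{outer} and \eqref{prefix} by parts, as in \eqref{abel}. The last claim follows from $q_n(s)\le N\cdot(1/N)$ and \eqref{scale}.
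\end{IEEEproof}

\begin{remark}
At a cost independent of $M$, the BS therefore never has to decide whose channel to acquire. It decides when to listen, and it encodes the users in order of decreasing queue length. Feedback, adaptive pilots and adaptive switching of direction can together add no more than the gap.
\end{remark}

\section{Block Fading with Distinct Coherence Times}
\label{sec_block}
Let the channel of user $n$ be constant on consecutive blocks of $T_n$ slots and independent across blocks, with $2\le T_n\le T$. The offsets of the blocks are arbitrary and known. Fix these data, $N$ and $P$. The \emph{multiplexing region} $\cG$ is the set of limits of $\bm R/\log M$ as $M\to\infty$, where $\bm R\in\cC$ depends on $M$.

For a frame, let $\tau_n(t)$ count the uplink slots before $t$ in the current block of user $n$. In slot $t$, user $n$ can be matched to any of the $\tau_n(t)$ most recent uplink slots. A largest matching has the size of a smallest vertex cover. So the largest number of users in $\cS$ that can be matched is
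\begin{equation}
\label{rank}
\nu_t(\cS)=\min_{j\ge0}\big(j+|\{n\in\cS:\tau_n(t)>j\}|\big).
\end{equation}

For comparison, a schedule of \emph{dedicated pilots} gives each uplink slot to at most one user. That user is credited with one stream in every later downlink slot of its current block. Let $\cG_0$ be the closed convex hull of the nonnegative vectors dominated by the time averages of such schedules. This describes slot-by-slot scheduling with the pilot accounting of \cite{JZN}.

\begin{theorem}
\label{thm_block}
(\emph{Multiplexing Region}) Under block fading:
\begin{itemize}
\item[(a)] $\cG$ is the closure of the union, over all frames, of the sets
\begin{equation}
\label{poly}
\Big\{\bm d\ge0:\ d(\cS)\le\frac1L\sum_{t\in\cD}\nu_t(\cS)\ \text{ for all }\cS\Big\}.
\end{equation}
\item[(b)] For every $\cS$, the maximum of $d(\cS)$ is the same over $\cG$ and over $\cG_0$. Moreover,
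\begin{equation}
\cG_0\subseteq\cG\subseteq\big(1+\log(2T)\big)\cG_0.
\end{equation}
\item[(c)] Let $N\ge2$ and $T_n=4n$, so that $T=4N$. Then $(\frac14,\dots,\frac14)\in\cG$, whereas $(d,\dots,d)\in\cG_0$ requires $d\le4/\log N$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_block}.
\end{IEEEproof}

\begin{remark}
The heuristic of \cite{JZN} keeps users with very different coherence times apart. Part (c) shows that, with shared pilots and a large array, such users gain from being served together. Part (b) shows that this gain cannot be seen in the sum multiplexing gain alone.
\end{remark}

\begin{corollary}
\label{cor_ceiling}
(\emph{Largest Sum Multiplexing Gain}) Let $T\ge3$ be an integer. The maximum of $d([N])$ over all $N$, all block lengths $T_n\le T$, all offsets and all $\bm d\in\cG$ is
\begin{equation}
\label{ceiling}
\max_{\ell\in[T-1]}\frac12\Big(2T-1-\ell-\frac{T(T-1)}{2\ell}\Big),
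\end{equation}
which equals $(1-1/\sqrt2)T+O(1)$. It is attained by $T$ users with block length $T$ and distinct offsets. If all blocks have length $T$ and are aligned, the maximum is $\lfloor T^2/4\rfloor/T$.
\end{corollary}
\begin{IEEEproof}
The choice of directions reduces to a maximum cut in a power of a path. See Appendix~\ref{app_ceiling}.
\end{IEEEproof}

\section{Continuously Aging Channels}
\label{sec_aging}
Under continuous fading an old pilot does not expire. It only loses weight in the matching, and a larger array can use older pilots. The number of users that can be served is then set by the tail of the correlation function. Let $C_\Sigma=\max_{\bm R\in\cC}R([N])$, and write $r_n(a)=r_n(t+a,t)$ for stationary kernels.

\begin{theorem}
\label{thm_aging}
(\emph{Sum Capacity under Channel Aging}) Let $M\ge16$ and fix $P\ge1$.
\begin{itemize}
\item[(a)] Under (A1) and (A2),
\begin{equation}
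C_\Sigma/N\le\log^+(M/N^2)+2\log(PT)+8.
\end{equation}
\item[(b)] Let the Doppler frequencies $f_n$ lie in a fixed interval $[f_-,f_+]\subset(0,1/2)$. For Clarke--Jakes fading, $r_n(a)=J_0(2\pi f_na)$,
\begin{equation}
C_\Sigma/N=\log^+(M/N^2)+O(\log\log M).
\end{equation}
For flat spectra, $r_n(a)=\sin(2\pi f_na)/(2\pi f_na)$,
\begin{equation}
C_\Sigma/N=\log^+(M/N^3)+O(\log\log M).
\end{equation}
The implied constants depend only on $P$, $f_-$ and $f_+$.
\item[(c)] For Gauss--Markov fading, $r_n(a)=e^{-|a|/(2\theta)}$ with a fixed $\theta>0$, let $M\to\infty$ with $\frac\theta2\log M\le N=o(\log^2M)$. Then
\begin{equation}
C_\Sigma=\big(\theta/8+o(1)\big)\log^2M.
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_aging}.
\end{IEEEproof}

\begin{remark}
The lower bounds in (b) and (c) use dedicated pilots and aged estimates, in the spirit of \cite{TH,Deng}, but at ages that grow with $M$. The main content of the theorem is that no protocol improves on their leading terms.
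\end{remark}

\section{Numerical Results}
\label{sec_num}
Table~\ref{tab} evaluates the formulas of Corollary~\ref{cor_ceiling}. The ratio between staggered and aligned blocks tends to $4-2\sqrt2\approx1.17$.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.2}
\caption{Largest sum multiplexing gain}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Block length $T$ & 5 & 20 & 50 & 100\\
\hline
Aligned blocks & 1.20 & 5.00 & 12.50 & 25.00\\
Staggered blocks & 1.33 & 5.71 & 14.50 & 29.14\\
Maximizer $\ell$ in \eqref{ceiling} & 3 & 14 & 35 & 70\\
\hline
\end{tabular}
\end{table}

For the example of Section~\ref{sec_mot} with $P=1$, the gap $\Delta_1+\Delta_2$ is about $23$ nats. We have not optimized it. With these constants, Theorem~\ref{thm_main} determines the structure and scaling of the capacity region, but it does not give useful rate estimates for arrays of present size.

\section{Conclusions}
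\label{sec_conc}
We have characterized the capacity region of the TDD downlink with spatially white Rayleigh fading and user-specific temporal covariances, under (A1) and (A2), within a gap independent of the number of antennas. Up to that gap, channel acquisition amounts to matching users with past uplink slots. For large arrays at fixed SNR, pilot overheads of different users need not add, and the limit $T/4$ depends on the alignment of the blocks. Under continuous fading, the number of users served can grow as a power of the array size.

Since the gap grows with $P$, our results do not determine the high-SNR degrees of freedom at fixed $M$. We also do not know whether the dependence of the gap on $T$ and $N$ can be removed by a finer description of the region.

\appendices
\section{Two Lemmas}
The first lemma compares determinants with matchings. Its lower bound follows the randomized determinant method of \cite{GG,Barvinok}.

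\begin{lemma}
\label{lem_det}
Let $\bm G$ be a complex matrix with $k$ rows, and let $\bm W=[|g_{ns}|^2]$. Then
\begin{equation}
\label{detup}
\log\det(\bm I+\bm G\bm G^\dag)\le\log Z(\bm W)+k.
\end{equation}
If the moduli of the entries are fixed and their phases are independent and uniform, then
\begin{equation}
\label{detlow}
\E\log\det(\bm I+\bm G\bm G^\dag)\ge\log Z(\bm W)-k\log2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
By the Cauchy--Binet formula, $\det(\bm I+\bm G\bm G^\dag)$ is the sum of $|\det\bm B|^2$ over all square submatrices $\bm B$ of $\bm G$, including the empty one. Likewise, $Z(\bm W)$ is the sum of the permanents $\operatorname{per}[|b_{ns}|^2]$.

Let $\bm B$ be $j\times j$ with no zero entry. By Sinkhorn's theorem \cite{Sinkhorn}, positive row and column scalings make $[|b_{ns}|^2]$ doubly stochastic. They multiply $|\det\bm B|^2$ and the permanent by the same factor. After scaling, $|\det\bm B|^2\le1$ by Hadamard's inequality. The permanent of a doubly stochastic matrix is at least $j!/j^j\ge e^{-j}$ \cite{Egorychev,Falikman}. Thus $|\det\bm B|^2\le e^j\operatorname{per}[|b_{ns}|^2]$, and by continuity this holds for all $\bm B$. Summing gives \eqref{detup}.

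For \eqref{detlow}, we use K\"onig's inequality \cite{Konig}. For independent uniform phases $\vartheta_s$ and complex $c_s$,
\begin{equation}
\E\log\Big|\sum_sc_se^{i\vartheta_s}\Big|^2\ge\log\sum_s|c_s|^2-\log2.
\end{equation}
The property $\E\log X\ge\log\E X-\log2$ passes to finite sums of nonnegative variables. Indeed, with $\pi_j=\E X_j/\sum_i\E X_i$, concavity gives $\log\sum_jX_j\ge\sum_j\pi_j\log(X_j/\pi_j)$.

As a function of one row of $\bm G$, the determinant is a nonnegative constant plus a positive semidefinite Hermitian form. This remains true after averaging over any of the other rows. Such a form is a sum of squared moduli of linear forms. So we can move the expectation inside the logarithm one row at a time, losing at most $\log2$ each time. Finally, the cross terms in each $|\det\bm B|^2$ have mean zero, so $\E\det(\bm I+\bm G\bm G^\dag)=Z(\bm W)$.
\end{IEEEproof}

The second lemma is a complex, in-expectation version of the self-normalized bounds of \cite{APS,SR}.

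\begin{lemma}
\label{lem_self}
Let $(\mathcal H_s)$ be a filtration with finitely many steps. Let $\bm a_s\in\mathbb C^k$ be bounded and $\mathcal H_{s-1}$-measurable. Let $\bm e_s\sim\mathcal{CN}(\bm 0,\bm I_M)$ be $\mathcal H_s$-measurable and independent of $\mathcal H_{s-1}$. Put $\bm J=\sum_s\bm a_s\bm e_s^{\mathsf T}$ and $\bm V=\bm I+\sum_s\bm a_s\bm a_s^\dag$. Then
\begin{equation}
\E\|\bm V^{-1/2}\bm J\|^2\le13M+4\,\E\log\det\bm V.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix a unit vector $\bm\xi\in\mathbb C^M$. For each $\bm\lambda\in\mathbb C^k$, successive conditioning gives
\begin{equation}
\E\exp\big(2\operatorname{Re}(\bm\lambda^\dag\bm J\bm\xi)-\bm\lambda^\dag(\bm V-\bm I)\bm\lambda\big)=1.
\end{equation}
Averaging over $\bm\lambda\sim\mathcal{CN}(\bm0,\bm I)$ yields
\begin{equation}
\E\exp\big(\|\bm V^{-1/2}\bm J\bm\xi\|^2-\log\det\bm V\big)=1.
\end{equation}
The unit sphere of $\mathbb C^M$ has a $\frac12$-net of at most $5^{2M}$ points. Summing over the net and using Jensen's inequality, we get
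\begin{equation}
\E\max_{\bm\xi}\|\bm V^{-1/2}\bm J\bm\xi\|^2\le2M\log5+\E\log\det\bm V.
\end{equation}
The operator norm is at most twice the maximum over the net, and $8\log5<13$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop_conv}}
\label{app_conv}
Write $\bm h_n=\bm h_n'+\bm h_n''$, with independent Gaussian parts whose kernels are $r_n'$ and $r_n''$. Fix a protocol of length $L$ with error probability $\epsilon$, and a set $\cS$ of $k$ users. The sets $\cU$ and $\cD$ are now random. Put $u_n(t)=0$ in downlink slots and $\bm x(t)=\bm0$ in uplink slots. Let $\bm H(t)$ be the $k\times M$ matrix with rows $\bm h_n(t)^{\mathsf T}$, $n\in\cS$, and define $\bm H''(t)$ and $\bm v(t)$ in the same way.

\emph{Step 1) Side information.}
Let $\omega$ consist of the seed and all the processes $\bm h_n''$. Let $\Theta$ consist of $\omega$, all messages, and the channels and downlink noises of the users outside $\cS$. Let $\delta(t)$ be the direction of slot $t$, and define
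\begin{equation}
\bm o(t)=\begin{cases}
\sum_{n\in\cS}u_n(t)\bm h_n(t)+\bm e(t),&t\in\cU,\\
\bm H(t)\bm x(t)+\bm v(t),&t\in\cD.
\end{cases}
\end{equation}
Let $\cF_t$ be generated by $\Theta$ and $\bm o^t=(\bm o(1),\dots,\bm o(t))$. By induction on $t$, all observations of all nodes up to slot $t$ are $\cF_t$-measurable. Hence $\delta(t)$, $\bm x(t)$ and all $u_n(t)$ are $\cF_{t-1}$-measurable. For $n\in\cS$, the input $u_n(t)$ is also a function of $(\omega,\delta^t,\bm o^{t-1})$. The message estimates of these users are functions of $(\omega,\delta^L,\bm o^L)$, so Fano's inequality gives
\begin{equation}
\label{fano}
(1-\epsilon)LR(\cS)-\log2\le I(\Theta;\delta^L,\bm o^L\mid\omega).
\end{equation}

\emph{Step 2) A reference law.}
We bound the mutual information by a divergence from a chosen output law, as in \cite{LM}. Let $\bm g_{t,s}\in\mathbb C^k$ have entries $r_n'(t,s)\overline{u_n(s)}$, and put
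\begin{equation}
\bm V_t=\bm I+\frac M{kP}\sum_{s<t}\bm g_{t,s}\bm g_{t,s}^\dag,\qquad\kappa=59P^2T.
\end{equation}
Given $\omega$, generate $(\delta^L,\bm o^L)$ sequentially as follows. First draw a copy of the channels of $\cS$ from their law given $\omega$. Choose each direction by a fair coin. In an uplink slot, apply the encoders of the users in $\cS$ to the history generated so far, and pass their symbols through the copy with fresh noise. In a downlink slot, draw $\bm o(t)\sim\mathcal{CN}(\bm0,\kappa\bm V_t)$.

For a fixed sequence $(\delta^L,\bm o^L)$, the inputs $u_n(s)$, $n\in\cS$, are fixed numbers. Let $\rho$ be the average of
\begin{equation}
\prod_{s\in\cU}\pi^{-M}\exp\Big(-\Big\|\bm o(s)-\sum_{n\in\cS}u_n(s)\bm h_n(s)\Big\|^2\Big)
\end{equation}
over the law of the channels given $\omega$. The reference law has density
\begin{equation}
2^{-L}\rho\prod_{t\in\cD}\frac{\exp(-\|\bm V_t^{-1/2}\bm o(t)\|^2/\kappa)}{\pi^k\det(\kappa\bm V_t)}.
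\end{equation}
The true density given $\Theta$ is at most $\rho\,\pi^{-k|\cD|}$. This is because the channels of $\cS$ have the same law given $\Theta$ as given $\omega$, and each downlink slot contributes a noise density of at most $\pi^{-k}$. Therefore
\begin{align}
I(\Theta;\delta^L,\bm o^L\mid\omega)\le{}&L\log2+Lk\log\kappa+\E\sum_{t\in\cD}\log\det\bm V_t\nonumber\\
&+\frac1\kappa\sum_{t=1}^LE_t,\label{dual}
\end{align}
where $E_t=\E\|\bm V_t^{-1/2}(\bm H(t)\bm x(t)+\bm v(t))\|^2$.

\emph{Step 3) The conditional mean of the channel.}
Fix $t$. Stack the channels of $\cS$ over all $L$ slots in a vector $\bm h$. Given $\Theta$, it is Gaussian with mean $\bm h''$ and a covariance $\bm K$ built from the $r_n'$. Write $\bm o^{t-1}=\bm\Phi\bm h+\bm n$, where $\bm n$ stacks the noises and $\bm\Phi$ holds the inputs.

The matrix $\bm\Phi$ is determined causally by $(\Theta,\bm o^{t-1})$. So the likelihood of $\bm h$ is proportional to $\exp(-\|\bm o^{t-1}-\bm\Phi\bm h\|^2)$, exactly as for fixed inputs. Given $\cF_{t-1}$, the vector $\bm h$ is thus Gaussian with covariance at most $\bm K$ and mean $\bm h''+\bm K\bm\Phi^\dag\bm\beta$, where
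\begin{equation}
\bm\beta=(\bm I+\bm\Phi\bm K\bm\Phi^\dag)^{-1}(\bm o^{t-1}-\bm\Phi\bm h'').
\end{equation}
Substituting this mean into $\bm n=\bm o^{t-1}-\bm\Phi\bm h$ gives $\E[\bm n|\cF_{t-1}]=\bm\beta$. Hence $\E[\bm h|\cF_{t-1}]=\E[\bm h''+\bm K\bm\Phi^\dag\bm n|\cF_{t-1}]$. In slot $t$, this reads
\begin{equation}
\label{post}
\hat{\bm H}:=\E[\bm H(t)|\cF_{t-1}]=\E[\bm H''(t)+\bm J_{\rm u}+\bm J_{\rm d}\mid\cF_{t-1}].
\end{equation}
Here $\bm J_{\rm u}=\sum_{s<t}\bm g_{t,s}\bm e(s)^{\mathsf T}$, and row $n$ of $\bm J_{\rm d}$ is $\sum_{s<t}r_n'(t,s)v_n(s)\bm x(s)^\dag$.

\emph{Step 4) Energy bounds.}
First, $\E\|\bm H''(t)\|_F^2\le k$. Next, let $\mathcal H_s$ be generated by $\Theta$, all channels, and the noises up to slot $s$. In this filtration each row of $\bm J_{\rm d}$ is a sum of martingale differences, so $\E\|\bm J_{\rm d}\|_F^2\le kPT$.

For $\bm J_{\rm u}$, apply Lemma~\ref{lem_self} with $\bm a_s=\sqrt{M/(kP)}\,\bm g_{t,s}$. Since $\log\det\bm V_t\le\sum_s\|\bm a_s\|^2\le MT$, we obtain
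\begin{equation}
\E\|\bm V_t^{-1/2}\bm J_{\rm u}\|^2\le\frac{kP}M(13M+4MT)\le17kPT.
\end{equation}

Given $\cF_{t-1}$, the vector $(\bm H(t)-\hat{\bm H})\bm x(t)+\bm v(t)$ has mean zero and expected squared norm at most $k(P+1)$. The matrix $\bm V_t\succeq\bm I$ is $\cF_{t-1}$-measurable. By \eqref{post} and Jensen's inequality,
\begin{align}
E_t&\le k(P+1)+P\,\E\|\bm V_t^{-1/2}\hat{\bm H}\|^2\nonumber\\
&\le k(P+1)+3P(k+17kPT+kPT)\le k\kappa.\label{energy}
\end{align}

\emph{Step 5) Extracting a frame.}
The realized directions and the shares $q_n(s)=|u_n(s)|^2/P$ form a random frame $\phi$, which does not depend on $\cS$. By \eqref{detup}, $\log\det\bm V_t\le\log Z(\bm W_{t,\cS})+k$. Combining \eqref{fano}, \eqref{dual} and \eqref{energy} gives, for all $\cS$,
\begin{equation}
(1-\epsilon)R(\cS)-\frac{\log2}L\le\E F_\phi(\cS)+|\cS|\big(\log(2\kappa)+2\big).
\end{equation}
Note that $\log(2\kappa)+2<\Delta_1-0.2$.

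The random vector $(F_\phi(\cS))_\cS$ is bounded. Its mean can therefore be approximated arbitrarily well by the average over finitely many frames of length $L$. Concatenating these frames gives one frame that does at least as well as their average. The margin $0.2$ absorbs this approximation, the terms that vanish as $L\to\infty$ and $\epsilon\to0$, and the closure in the definition of $\cC$. This proves \eqref{outer}.

\section{Proof of Proposition \ref{prop_ach}}
\label{app_ach}
If $k>M/2$, then \eqref{l2} and \eqref{prod} give $F_\phi([k])\le k\log(1+2T)\le k\Delta_2$, so \eqref{prefix} is automatic. We therefore serve only the first $K=\min(N,\lfloor M/2\rfloor)$ users, and we may assume $K\ge1$. The frame is repeated many times, and each downlink position $t\in\cD$ is coded separately across the repetitions. The scheme combines triangular precoding \cite{CS} with dithered modulo coding \cite{ESZ}.

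\emph{Step 1) Pilots.}
User $n\le K$ sends $u_n(s)=\sqrt{q_n(s)}\,e^{i\vartheta_{ns}}$, with the same fixed phases in every repetition. Fix $t\in\cD$. Let $\hat{\bm H}$ be the conditional mean of the $K\times M$ channel matrix $\bm H(t)$, given the earlier uplink slots of the current repetition. Its columns are independent $\mathcal{CN}(\bm0,\bm\Gamma)$, where
\begin{equation}
\bm\Gamma=\bm G\bm\Sigma^{-1}\bm G^\dag,\qquad\bm G=[r_n(t,s)\overline{u_n(s)}].
\end{equation}
The matrix $\bm\Sigma$ is the covariance of those observations at one antenna:
\begin{equation}
\bm\Sigma=\bm I+\sum_n\big[u_n(s)r_n(s,s')\overline{u_n(s')}\big]_{s,s'}.
\end{equation}
The $n$-th summand is at most $T\operatorname{diag}(q_n(s))_s$. Hence $\bm\Sigma\preceq2T\bm I$ and
\begin{equation}
\label{gam}
\bm\Gamma\succeq\bm G\bm G^\dag/(2T),\qquad\Gamma_{nn}\le1.
\end{equation}
The BS writes $\hat{\bm H}=\bm\Gamma^{1/2}\bm\Xi$, where $\bm\Xi$ has independent $\mathcal{CN}(0,1)$ entries. If $\bm\Gamma$ is singular, it draws the missing components from the seed. The error $\bm H(t)-\hat{\bm H}$ is independent of $\bm\Xi$, and each of its rows has independent entries of variance at most $1$.

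\emph{Step 2) A fixed effective channel.}
Let $\bm a\in\mathbb C^K$ satisfy $\|\bm a\|\le1$ and be independent of the channels, the noise and $\bm\Xi$. The BS sends
\begin{equation}
\label{beam}
\bm x=\tfrac12\sqrt M\,\bm\Xi^\dag(\bm\Xi\bm\Xi^\dag)^{-1}\bm a
\end{equation}
if this vector has norm at most $1$. Otherwise it stays silent.

The squared norm of \eqref{beam} is $M\|\bm a\|^2/(4\chi)$. By unitary invariance, given $\bm a$, the variable $\chi$ is distributed as the squared distance of one row of $\bm\Xi$ from the span of the others. Its mean and variance both equal $M-K+1>M/2$. By Chebyshev's inequality, the BS is silent with probability at most $8/M$. The received vector is therefore
\begin{equation}
\bm z=\tfrac12\sqrt M\,\bm\Gamma^{1/2}\bm a+\bm\eta',\qquad\E|\eta_n'|^2\le4.
\end{equation}
Indeed, $\eta_n'$ has three uncorrelated parts. Silence contributes at most $(M/4)(8/M)=2$, the estimation error at most $1$, and the receiver noise $1$.

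\emph{Step 3) Triangularization.}
Let $p_n=1/(n(1+\log N))$, so that $\sum_np_n\le1$. With $\bm D=\operatorname{diag}(p_1,\dots,p_K)$, factor
\begin{equation}
\bm D^{-1}+\tfrac M4\bm\Gamma=\bm L\bm L^\dag,
\end{equation}
where $\bm L=[l_{nj}]$ is lower triangular with positive diagonal. Let the $b_n$ be independent and uniform on centered squares of side $\sqrt{2p_n}$ in $\mathbb C$. Then $|b_n|^2\le p_n$ and $\E|b_n|^2=p_n/3$. Put
\begin{equation}
\bm a=\tfrac12\sqrt M\,\bm\Gamma^{1/2}(\bm L^\dag)^{-1}\bm b,\qquad\bm B=\bm D^{-1/2}(\bm L^\dag)^{-1}.
\end{equation}
The identity $\|\bm a\|^2+\|\bm B\bm b\|^2=\|\bm b\|^2$ holds for every $\bm b$. It shows that $\|\bm a\|\le1$ and $\|\bm B\|\le1$. Also,
\begin{equation}
\bm z=\bm L\bm b+\bm\eta,\qquad\bm\eta=\bm\eta'-\bm D^{-1/2}\bm B\bm b.
\end{equation}
The matrix $\bm B$ is upper triangular and the $p_n$ decrease, so $\E|(\bm B\bm b)_n|^2\le p_n/3$. Thus $\E|\eta_n|^2\le(2+1/\sqrt3)^2<7$.

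\emph{Step 4) Coding.}
Let $[\cdot]_n$ denote reduction modulo the square of user $n$. To send code symbols $c_n$, the BS takes independent uniform dithers $\zeta_n$ from the seed and sets, in order,
\begin{equation}
b_n=\Big[c_n+\zeta_n-\sum_{j<n}l_{nj}b_j/l_{nn}\Big]_n.
\end{equation}
Then $\bm b$ has the law required in Step 3, and it is independent of the codewords, channels and noise. User $n$ computes
\begin{equation}
[z_n/l_{nn}-\zeta_n]_n=[c_n+\eta_n/l_{nn}]_n.
\end{equation}

Across repetitions, the channels form a stationary Gaussian sequence whose covariances tend to zero, so this sequence is mixing. All other ingredients of $\eta_n$ are independent across repetitions. The noise $\eta_n$ is therefore stationary, ergodic and independent of the codewords.

Use uniform random codewords over $J$ repetitions. Decode to the unique codeword within squared torus distance $7J/l_{nn}^2$ of the received sequence. By the ergodic theorem, the true codeword passes this test with probability tending to one. A ball of that squared radius in $\mathbb C^J$ has volume at most $(7\pi e/l_{nn}^2)^J$. So any other codeword passes with probability at most $(7\pi e/(2p_nl_{nn}^2))^J$. Since $7\pi e/2<30$, user $n$ receives $\log^+(p_nl_{nn}^2/30)$ nats per repetition in position $t$.

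\emph{Step 5) Summing the rates.}
For $k\le K$, let $\bm\Gamma_k$ and $\bm D_k$ be the leading $k\times k$ blocks, and let $\bm G_k$ be the first $k$ rows of $\bm G$. By $\bm D_k\succeq p_k\bm I$ and \eqref{gam},
\begin{align}
\prod_{n\le k}p_nl_{nn}^2&=\det\big(\bm I+\tfrac M4\bm\Gamma_k^{1/2}\bm D_k\bm\Gamma_k^{1/2}\big)\nonumber\\
&\ge\det\Big(\bm I+\frac{M}{8T(1+\log N)k}\bm G_k\bm G_k^\dag\Big).
\end{align}
Each choice of phases gives a point of $\cC$. Their mean $\bm R^*$ over independent uniform phases also lies in $\cC$, because $\cC$ is closed and convex. By \eqref{detlow} and \eqref{scale},
\begin{equation}
R^*([k])\ge F_\phi([k])-k\log\big(480\,T(1+\log N)\big).
\end{equation}
Since $\log480<7$, this proves \eqref{prefix}.

\section{Proof of Theorem \ref{thm_block}}
\label{app_block}
\emph{Part (a).} Write $\bar\nu(\cS)=\frac1L\sum_{t\in\cD}\nu_t(\cS)$. The entries of $\bm W_{t,\cS}$ are at most $M$, and each row has at most $T$ nonzero entries. So $Z(\bm W_{t,\cS})\le M^{\nu_t(\cS)}(1+T)^{|\cS|}$. By Theorem~\ref{thm_main}(a), every $\bm R\in\cC$ satisfies
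\begin{equation}
R(\cS)\le\bar\nu(\cS)\log M+c|\cS|,\qquad c=\Delta_1+\log(1+T),
\end{equation}
for some frame. As $\bar\nu$ is monotone in $\cS$, the vector with entries $(R_n-c)^+/\log M$ lies in \eqref{poly}. This proves one inclusion.

Conversely, let $\bm d$ lie in \eqref{poly}, and take $q_n(s)\equiv1/N$ and $M\ge N^2$. Then $Z(\bm W_{t,\cS})\ge(M/N^2)^{\nu_t(\cS)}$, so $\bm d\log(M/N^2)$ satisfies \eqref{outer}. Theorem~\ref{thm_main}(b) gives $\bm d\in\cG$. Since $\cG$ is closed, (a) follows.

\emph{Part (b).} A dedicated schedule matches each credited user to its own pilot, and $\cG$ is closed and convex. So $\cG_0\subseteq\cG$.

Fix $\cS$ and the directions of a frame. In each uplink slot, consider the users of $\cS$ that have had no pilot in their current block. Give the slot to one of them whose block ends last. We claim that at least $\nu_t(\cS)$ users are credited in every downlink slot $t$.

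Call a block of a user in $\cS$ \emph{live} if it contains $t$. In an uplink slot $s<t$, live blocks have priority over the other current blocks, which end before $t$. So slot $s$ goes to a live block unless all live blocks containing $s$ already have a pilot. Let $j$ be the largest number such that the $j$ most recent uplink slots all went to live blocks. Every live block with $\tau_n(t)>j$ contains the $(j+1)$-th most recent uplink slot, and so it had a pilot before that slot. At least $j+|\{n\in\cS:\tau_n(t)>j\}|$ live blocks therefore have pilots. By \eqref{rank}, this proves the claim, and with it the equality of the two maxima.

Now let $\bm Q\ge0$ be nonzero, and put $V=\max_{\bm d\in\cG_0}\bm Q^{\mathsf T}\bm d$. A single user can obtain $1-1/T_n\ge1/2$, so $\max_nQ_n\le2V$. For $\bm d\in\cG$ and $\cS_x=\{n:Q_n>x\}$, the equality of the maxima gives $x\,d(\cS_x)\le V$. Also $d(\cS_x)\le T$, since $\nu_t\le T$. Hence
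\begin{align}
\bm Q^{\mathsf T}\bm d&=\int_0^{2V}d(\cS_x)\,dx\le\int_0^{2V}\min(T,V/x)\,dx\nonumber\\
&=V\big(1+\log(2T)\big).
\end{align}
As $\cG_0$ is closed, convex and closed under lowering of entries, the second inclusion follows.

\emph{Part (c).} Let uplink and downlink slots alternate. In a downlink slot $t$, match each user $n$ with $\tau_n(t)\ge n$ to the $n$-th most recent uplink slot. A block of length $4n$ has at least $n$ downlink slots after its $n$-th uplink slot. So every user is matched in at least a quarter of the slots of each complete block. Letting $L\to\infty$ in (a) gives $(\frac14,\dots,\frac14)\in\cG$.

A dedicated pilot of user $n$ earns at most $4n$ credits. Every $\bm d\in\cG_0$ therefore satisfies $\sum_nd_n/(4n)\le1$. Since $\sum_{n\le N}1/n\ge\log N$, the claim follows.

\section{Proof of Corollary \ref{cor_ceiling}}
\label{app_ceiling}
Let $m=T-1$, and color the slots of a frame by their direction. Call two distinct slots \emph{close} if their distance is at most $m$. The number $\nu_t([N])$ is at most the number of uplink slots in $[t-m,t-1]$. So $\sum_{t\in\cD}\nu_t([N])$ is at most the number of close pairs with an uplink slot first and a downlink slot second.

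At each distance $a$, the number of uplink--downlink pairs minus the number of downlink--uplink pairs is
\begin{equation}
\label{balance}
\sum_{s=1}^{L-a}\big(1_\cU(s)-1_\cU(s+a)\big)\in[-a,a].
\end{equation}
Thus $2\sum_{t\in\cD}\nu_t([N])\le X+m^2$, where $X$ is the largest number of two-colored close pairs over all colorings of $[L]$.

A coloring that attains $X$ has no $m+1$ consecutive slots of one color. Otherwise, split such a run in the middle and reverse all colors to the right of the split. Of the at most $m(m+1)/2$ close pairs that cross the split, at least $\lfloor(m+1)^2/4\rfloor>m(m+1)/4$ were one-colored. So the reversal would increase the number of two-colored pairs.

We now use \cite[Lemma 2.2]{ADR}. It states that, for $m\ge2$, every two-coloring of $[L]$ without $m+1$ consecutive elements of one color has at least $L\min_{\ell\in[m]}g(\ell)-2m^2$ one-colored close pairs, where
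\begin{align}
g(\ell)&=\frac1\ell\left[\binom\ell2+\binom{m-\ell+1}2\right]\nonumber\\
&=\ell+\frac{m(m+1)}{2\ell}-m-1.
\end{align}
Hence $X\le L(m-\min g)+2m^2$. Repeating a frame cannot decrease $\bar\nu$, so we may let $L\to\infty$. This gives $d([N])\le(m-\min g)/2$, which is \eqref{ceiling}.

For equality, take $T$ users with block length $T$ and distinct offsets. Give each uplink slot to the user whose block starts there. Every close uplink--downlink pair then earns one credit. Alternate runs of $\ell$ uplink and $\ell$ downlink slots, where $\ell$ minimizes $g$. Since $g(\ell+1)<g(\ell)$ for $\ell<m/2$, we have $m/2\le\ell\le m$. Each run then contains $\binom\ell2$ close pairs and forms $\binom{m-\ell+1}2$ close pairs with the next run of its color. So there are $(m-g(\ell))/2$ close uplink--downlink pairs per slot. The minimizer is $\ell=T/\sqrt2+O(1)$, which gives the asymptotic value.

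Finally, let the blocks be equal and aligned. A block with $u$ uplink slots contributes at most $u(T-u)\le\lfloor T^2/4\rfloor$ to $\sum_t\nu_t([N])$. This is attained by $\lfloor T/2\rfloor$ dedicated pilots at the start of each block.

\section{Proof of Theorem \ref{thm_aging}}
\label{app_aging}
Write $w_{ns}(t)$ for the entries of $\bm W_{t,[N]}$. By \eqref{scale} and \eqref{prod}, for every $\lambda\ge1$,
\begin{equation}
\label{lam}
\log Z(\bm W_{t,[N]})\le N\log\lambda+\sum_s\log\Big(1+\frac1\lambda\sum_nw_{ns}(t)\Big).
\end{equation}

\emph{Part (a).} By \eqref{l2} and $\sum_nq_n(s)\le1$, we have $\frac1L\sum_{t,n,s}w_{ns}(t)\le MT/N$. Taking $\lambda=\max(1,MT/N^2)$ in \eqref{lam} gives $F_\phi([N])\le N\log\lambda+N$. Now apply Proposition~\ref{prop_conv}. This argument needs only the hypotheses of that proposition.

\emph{Part (b), upper bounds.} The Clarke--Jakes spectrum is $1/(\pi\sqrt{f_n^2-f^2})$ for $|f|<f_n$. Let $r_n'$ correspond to its restriction to $|f|\le(1-M^{-2})f_n$, and let $r_n''$ correspond to the rest. Then
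\begin{equation}
r_n''(0)=\tfrac2\pi\arccos(1-M^{-2})\le1/M.
\end{equation}
By Parseval's identity, $\sum_a|r_n'(a)|^2\le\log(2M^2)/(\pi^2f_-)$. So the bound of part (a) holds with $T=O(\log M)$.

Flat spectra satisfy (A2) with $T=1/(2f_-)$. They also satisfy $|r_n(a)|^2\le c/a^2$ with $c=(2\pi f_-)^{-2}$. Take $\lambda=\max(1,M/N^3)$ in \eqref{lam}. The sum over $s$ is then at most $\sum_{a\ge1}\log(1+cN^2/a^2)\le\pi\sqrt c\,N$. Theorem~\ref{thm_main}(a) gives the claim.

\emph{Part (b), lower bounds.} Let $\gamma=1$ for Clarke--Jakes fading and $\gamma=2$ for flat spectra. We may assume $N\le M$. Recall that
\begin{gather}
\sin^2x+\sin^2(x+y)\ge1-|\cos y|,\\
J_0(x)=\sqrt{2/(\pi x)}\,\big(\sin(x+\pi/4)+O(1/x)\big).
\end{gather}
Hence there are a constant $c'>0$ and an integer $a_0$, depending only on $f_-$ and $f_+$, with
\begin{equation}
|r_n(a)|^2+|r_n(a+1)|^2\ge c'a^{-\gamma}\quad\text{for }a\ge a_0.
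\end{equation}
Use a frame in which user $n$ transmits alone, with share $1$, in slots $2n-1$ and $2n$. These $2N$ slots are followed by $a_0+N\lceil\log M\rceil$ downlink slots, so $L=O(N\log M)$. In each of the last $N\lceil\log M\rceil$ slots,
\begin{equation}
Z(\bm W_{t,[N]})\ge\big(1+c'M/(NL^\gamma)\big)^N.
\end{equation}
These slots make up a fraction $1-O(1/\log M)$ of the frame. Therefore
\begin{equation}
F_\phi([N])/N\ge\log^+(M/N^{1+\gamma})-O(\log\log M).
\end{equation}
Each user has only two pilots, so Proposition~\ref{prop_ach} applies with $T=2$. Then $\Delta_2=O(\log\log M)$, which completes (b).

\emph{Part (c).} The spectrum is bounded, so (A2) holds with $T$ depending only on $\theta$. Put $\psi(a)=(\log M-|a|/\theta)^+$. Use \eqref{lam} with $\lambda=1$, together with $\log(1+e^x)\le x^++e^{-|x|}$. This gives
\begin{equation}
F_\phi([N])\le\frac1L\sum_{t\in\cD}\ \sum_{s\in\cU,\,s<t}\psi(t-s)+O(1).
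\end{equation}
The triangular function $\psi$ is positive definite. So $\sum_{s,t}\sigma_s\sigma_t\psi(t-s)\ge0$, where $\sigma_t=\pm1$ is the direction of slot $t$. Hence the ordered pairs $(s,t)$ of opposite directions have total weight at most $\frac L2\sum_{a\in\mathbb Z}\psi(a)$.

By symmetry and \eqref{balance}, the pairs with $s\in\cU$, $t\in\cD$ and $s<t$ carry a quarter of that total, up to an error independent of $L$. Repeating the frame removes the error. Since $\sum_a\psi(a)=\theta\log^2M+O(\log M)$, Theorem~\ref{thm_main}(a) gives
\begin{equation}
C_\Sigma\le\tfrac\theta8\log^2M+O(N+\log M).
\end{equation}

For the lower bound, alternate the directions, and give the uplink slots in turn to $K=\lceil\frac\theta2\log M\rceil$ users. After the first round, the latest pilots of these users have ages $1,3,\dots,2K-1$ in every downlink slot. This single matching gives
\begin{equation}
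\log Z(\bm W_{t,[K]})\ge K\log\frac MK-\frac{K^2}\theta=\Big(\frac\theta4+o(1)\Big)\log^2M.
\end{equation}
Half of the slots are downlink slots, and $K\Delta_2=o(\log^2M)$. Proposition~\ref{prop_ach}, applied to long frames, completes the proof.

\end{document}
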